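\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\title{Optimal block enclosure of the matrix gamma function at a real eigenvalue: closed form or NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Verified block diagonalization reduces the enclosure of a matrix function $f(A)$ to interval blocks whose midpoint is $\lam I$ or a Jordan matrix with eigenvalue $\lam$.
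We ask when the smallest valid entrywise radius for $f$ on such a block can be computed.
For every nonrational $f$ with real Taylor coefficients at $\lam$, we prove a dichotomy.
If the signs of the nonconstant coefficients fit a geometric progression, then the radius has a closed form.
Otherwise it is NP-hard to approximate within some constant factor, even for the midpoint $\lam I$ and under any fixed bound on the input radius.
The result covers both real and circular complex intervals.
For the gamma function, we decide which alternative holds at every real $\lam$ other than the poles.
On the positive axis, the closed form holds up to the minimum point $1.4616\ldots$ of $\Gamma$, and the problem is NP-hard beyond it.
For complex intervals, we also prove hardness at all sufficiently large $\lam$ in the closed right half-plane.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
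\markboth{OPTIMAL BLOCK ENCLOSURE}{OPTIMAL BLOCK ENCLOSURE}

\section{Introduction}\label{sec:I}
The gamma function is the meromorphic continuation of
$$
\Gamma(z)=\int_0^\infty e^{-t}t^{z-1}dt,\qquad \re z>0 .
$$
Its poles are $0,-1,-2,\dots$, and $\Gamma(A)$ is defined for every square matrix $A$ whose spectrum avoids them.
Cardoso and Sadeghi \cite{CS} study the numerical evaluation of $\Gamma(A)$.
Miyajima \cite{M} computes an interval matrix containing it by means of a verified block diagonalization.
Each resulting block has the form $\lam I+M+Q$, where $M$ is zero or a nilpotent Jordan matrix, and $Q$ is known only through an entrywise bound $|Q|\le R$.
The value of $\Gamma$ on the block is then enclosed in an interval matrix with midpoint $\Gamma(\lam I+M)$, whose radius comes from a norm estimate \cite[Sections~4.3 and 5.3]{M}.
Miyajima points out that the same framework applies to other functions $f$.

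We ask whether the estimate in this last step can be replaced by the smallest valid radius, at polynomial cost.

For interval matrices with arbitrary midpoints, problems of this kind are known to be hard.
Kosheleva, Kreinovich, Mayer and Nguyen \cite{KKMN} proved NP-hardness for the cube, and Goldsztejn and Neumaier \cite{GN} for the exponential.
Powers of several structured classes are treated in \cite{HH,HHR}.
The reductions in \cite{GN,HHR,KKMN} store a bilinear or quadratic form in the midpoint, so they do not apply when the midpoint is $\lam I$.
Indeed, special midpoints can make the problem easy.
Rohn \cite{R} gave an explicit formula for the inverse of an interval matrix with unit midpoint, and the exact bounds for powers of a nonnegative interval matrix are the powers of its endpoints \cite[Theorem~23]{Hl}.
We know of no earlier result that determines which functions are easy on the blocks of \cite{M}.

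We settle this for every $f$ that is not rational and has real Taylor coefficients $a_k$ at $\lam$.
Let $Q$ have entries in $\F=\R$ or $\F=\C$.
If $a_k=|a_k|\alpha\beta^k$ for all $k\ge1$, with $\alpha,\beta\in\F$ of modulus one, then two point evaluations of $f$ give the optimal radius (Theorem~\ref{th:easy}).
This half is a short consequence of the classical method of majorants.
The main result is the converse (Theorem~\ref{th:hard}): in every other case, the optimal radius is NP-hard to approximate within some constant factor.
One coefficient of the wrong sign is enough, even if $M=0$ and $\|R\|_\infty$ is below a prescribed bound.
The factor depends on $f$, $\lam$ and that bound.

For $f=\Gamma$, the hard real eigenvalues form the set
$$
(1.46163\ldots,\infty)\ \cup\ (-0.50408\ldots,-\tfrac12)\ \cup\ (-1.57349\ldots,-\tfrac32)\ \cup\cdots,
$$
whose left endpoints are the critical points of $\Gamma$.
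The closed form holds at every other real point that is not a pole (Theorem~\ref{th:gamma}).
With complex intervals, all sufficiently large $\lam$ with $\re\lam\ge0$ are hard as well (Corollary~\ref{cr:complex}).

The difficulty is that the input $R$ contains no signs, while every entry of $Q$ may choose its sign or phase freely.
All constraints must therefore come from the fixed sequence $(a_k)$.
As in \cite{GN,KKMN}, we read an entry of a matrix function as a sum over paths.
We use heavy paths to fix phases, which is a standard penalty device.
The new point is that, starting from any sign defect, this device turns $(a_k)$ into sequences with almost arbitrarily prescribed values on a long arithmetic progression.
Such sequences can express linear equations modulo two.

Section~\ref{sec:P} fixes notation and quotes the tools we need.
Sections~\ref{sec:E} and \ref{sec:H} prove the two halves of the dichotomy.
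Section~\ref{sec:G} treats the gamma function, Section~\ref{sec:X} gives examples, and Section~\ref{sec:C} lists what remains open.

\section{Preliminaries}\label{sec:P}
Absolute values and inequalities between matrices are entrywise, $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|_\infty$ is the largest absolute row sum.
The letter $\F$ stands for $\R$ or $\C$.
The matrix $M$ has entries $0$ or $1$ on the first superdiagonal and zeros elsewhere.

Let $f(\lam+z)=\sum_{k\ge0}a_kz^k$ have radius of convergence $\varrho\in(0,\infty]$, and put $a:=(a_k)_{k\ge1}$.
When $\F=\R$, we assume that the $a_k$ are real.
Values of $f$ at matrices are defined by this series.
For an $n\times n$ matrix $R\ge0$ with $\rho(M+R)<\varrho$, the \emph{optimal radius} is the matrix with entries
$$
\rad_\F(M,R)_{ij}:=\max\{|f(\lam I+M+Q)-f(\lam I+M)|_{ij} : Q\in\F^{n\times n},\ |Q|\le R\}.
$$
We write $\rad_\F(R)$ when $M=0$.
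In that case, a unitary diagonal similarity multiplies a given off-diagonal entry by any unimodular number in $\F$.
The range of that entry is therefore an interval or disc centered at $0$, and no other midpoint gives it a smaller radius.

We call $a$ \emph{aligned over $\F$} if there are $\alpha,\beta\in\F$ with $|\alpha|=|\beta|=1$ and
\begin{equation}\label{eq:al}
a_k=|a_k|\alpha\beta^k,\qquad k\ge1 .
\end{equation}
We say that $f$ is \emph{NP-hard at $\lam$ over $\F$} if, for every $r\in(0,\varrho)$, there are constants $0<\tau_0<\tau_1$ for which the following problem is NP-hard:
given a rational square matrix $R\ge0$ with $\|R\|_\infty\le r$ and indices $s\ne t$, distinguish $\rad_\F(R)_{st}\ge\tau_1$ from $\rad_\F(R)_{st}\le\tau_0$.
Here $f$, $\lam$ and $r$ are fixed, and the dimension is part of the input.
Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm can then guarantee radii within a fixed factor smaller than $\tau_1/\tau_0$ of the optimal ones.

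Our source of hardness is the following theorem.
\begin{lemma}[H{\aa}stad \cite{Ha}]\label{lm:Ha}
Consider systems of equations $\xi_{i_1}\xi_{i_2}\xi_{i_3}=\sigma$ in unknowns $\xi_i\in\{\pm1\}$, where $\sigma\in\{\pm1\}$ and the equations carry positive rational weights with sum $1$.
It is NP-hard to distinguish systems in which some assignment satisfies weight at least $0.99$ from those in which every assignment satisfies weight at most $0.51$.
\end{lemma}

All sequences are indexed by $k\ge1$, and $S$ is the shift $(Sc)_k:=c_{k+1}$.
We call $c$ \emph{nonrational} if $\sum c_kz^k$ is not a rational function.
Equivalently, $p(S)c\ne0$ for every polynomial $p\neq0$.
In this case each such $p(S)c$ is again nonrational, and has infinitely many nonzero terms.
In particular, for $h\ge1$, every power of $S$ is injective on the plane spanned by $c$ and $S^hc$.
Hence there are arbitrarily large $d_1,d_2$ with
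\begin{equation}\label{eq:coord}
c_{d_1}\ne0,\qquad c_{d_1}c_{d_2+h}\ne c_{d_2}c_{d_1+h}.
\end{equation}
The second condition says that $v\mapsto(v_{d_1},v_{d_2})$ is a coordinate system on that plane.
We also need the classical Hankel criterion.
\begin{lemma}[see {\cite[Chapter~V, Section~5]{K}}]\label{lm:K}
If $c$ is nonrational and $L\ge1$, then $\det(c_{k+i+j})_{i,j=0}^{L-1}\ne0$ for infinitely many $k$.
\end{lemma}

The next inequality is the penalty estimate used in Section~\ref{sec:rules}.
\begin{lemma}\label{lm:pen}
Let $\mu_j\ge\mu>0$ and $x_j,G_j\in\C$ for $j=1,\dots,m$, with $|x_j|\le1$ and $\sum_j|G_j|\le C$.
Then, for $\eps>0$,
$$
\Big|\sum_j\mu_jx_j\Big|+\eps\Big|\sum_jx_jG_j\Big|\le\sum_j\mu_j+\eps\Big|\sum_jG_j\Big|+\frac{C^2\eps^2}{2\mu}.
$$
\end{lemma}
\begin{proof}
Choose $|\omega|=1$ with $\bar\omega\sum_j\mu_jx_j\ge0$, and put $\delta:=\max_j|x_j-\omega|$.
Since $|x_j-\omega|^2\le2-2\re(\bar\omega x_j)$, we have $|\sum_j\mu_jx_j|\le\sum_j\mu_j-\mu\delta^2/2$.
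Also $|\sum_jx_jG_j|\le|\sum_jG_j|+C\delta$.
Finally, $\eps C\delta-\mu\delta^2/2\le C^2\eps^2/(2\mu)$.
\end{proof}

\section{Closed form for aligned coefficients}\label{sec:E}
Under (\ref{eq:al}), one perturbation attains the majorant bound in all entries at once.
\begin{theorem}\label{th:easy}
Let $a$ be aligned over $\F$, with $\beta$ as in {\rm(\ref{eq:al})}.
If $R\ge0$ and $\rho(M+R)<\varrho$, then
\begin{align}
\rad_\F(M,R)&=\sum_{k\ge1}|a_k|\big((M+R)^k-M^k\big)\nonumber\\
&=\big|f(\lam I+\bar\beta(M+R))-f(\lam I+\bar\beta M)\big|.\label{eq:closed}
\end{align}
\end{theorem}
\begin{proof}
The second equality follows from (\ref{eq:al}).
The matrix $(M+Q)^k-M^k$ is the sum of those words of length $k$ in $M$ and $Q$ that contain $Q$.
Hence $|(M+Q)^k-M^k|\le(M+R)^k-M^k$, so the series is an upper bound.

Let $D:={\rm diag}(\beta^{-1},\dots,\beta^{-n})$ and $Q:=\bar\beta DRD^{-1}$.
Then $|Q|=R$ and $M=\bar\beta DMD^{-1}$.
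Therefore
$$
f(\lam I+M+Q)-f(\lam I+M)=\alpha D\Big(\sum_{k\ge1}|a_k|\big((M+R)^k-M^k\big)\Big)D^{-1},
$$
and the bound is attained.
\end{proof}
\begin{remark}
Fix $r<\varrho$.
For $\|M+R\|_\infty\le r$, the series converges at a geometric rate independent of $n$.
Given the $a_k$, it can be evaluated to absolute accuracy $\eps$ with $\Od(n^3\log(1/\eps))$ arithmetic operations.
\end{remark}

\section{Hardness for nonaligned coefficients}\label{sec:H}
This section proves the main result.
\begin{theorem}\label{th:hard}
Suppose that $f$ is not rational and has real Taylor coefficients at $\lam$.
If $a$ is not aligned over $\F$, then $f$ is NP-hard at $\lam$ over $\F$.
\end{theorem}

Section~\ref{sec:net} introduces a problem involving several sequences, and Section~\ref{sec:pair} exhibits a pair of sequences for which it is hard.
Section~\ref{sec:rules} gives rules for deriving new sequences from old ones.
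Sections~\ref{sec:plane} to \ref{sec:end} show that these rules lead from $a$ to a hard pair.
Throughout, $\F$ is fixed and all sequences have terms in $\F$.
Constants never depend on the instance being reduced.

\subsection{Networks}\label{sec:net}
Let $\cF$ be a finite list of sequences.
A \emph{network over $\cF$} is a directed acyclic multigraph with edge weights $w_e\ge0$ and distinct vertices $t$ and $s_c$, $c\in\cF$.
No edge leaves the \emph{terminal} $t$, and no edge enters a \emph{source} $s_c$.
An \emph{assignment} gives each edge a number $q_e\in\F$ with $|q_e|\le w_e$.
For a sequence $c$ and a vertex $u\ne t$, put
$$
F(c,u):=\sum_{P}c_{|P|}\prod_{e\in P}q_e ,
$$
where $P$ runs over the paths from $u$ to $t$, and $|P|$ is the number of edges.
The \emph{value} of the network is
\begin{equation}\label{eq:val}
\val:=\max_q\Big|\sum_{c\in\cF}F(c,s_c)\Big|=\max_q\sum_{c\in\cF}|F(c,s_c)|.
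\end{equation}
The two maxima agree, and are attained with all $F(c,s_c)\ge0$.
Indeed, multiplying the $q_e$ on the edges leaving one source by a unimodular number rotates only the term of that source.
Whenever we add a path to a network, its inner vertices are new.

We call $\cF$ \emph{hard} if there are an integer $B$, constants $0<\tau_0<\tau_1$, and a polynomial-time map from Boolean formulas to networks over $\cF$, such that
\begin{itemize}
\item each path has at most $B$ edges, and the total weight leaving each vertex is at most $B$;
\item $\val\ge\tau_1$ if the formula is satisfiable, and $\val\le\tau_0$ otherwise.
\end{itemize}
The weights may be rational multiples of finitely many fixed positive constants, which are kept as symbols.

A list containing a hard list is hard, since we can add isolated sources.
The paths from any vertex have total weight at most $B+B^2+\dots+B^B$, where the weight of a path is the product of its edge weights.
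Hence \emph{a hard list stays hard if the first $B$ terms of its members are changed by sufficiently small amounts}, and the later terms arbitrarily.

\subsection{A hard pair of sequences}\label{sec:pair}
We first suppose that we may choose the sequences.
\begin{lemma}\label{lm:pair}
There are an integer $L$ and vectors $\pi^0,\pi^1\in\R^L$ with the following property.
If $\ell\ge0$, $h\ge1$ and $b^\nu_{\ell+ih}=\pi^\nu_i$ for $\nu=0,1$ and $i=1,\dots,L$, then $(b^0,b^1)$ is hard.
\end{lemma}
\begin{proof}
Let $T_1,\dots,T_{729}$ be the matrices with entries in $\{0,\pm1\}$, rows $\nu=0,1$ and columns $j=1,2,3$.
Put $L:=2190$ and $\pi^\nu_{3\kappa+j}:=(T_\kappa)_{\nu j}$, and let the first three entries of $\pi^\nu$ be zero.

Take a system as in Lemma~\ref{lm:Ha}.
Let $p_E$ be the weight of the equation $E$, and let $m_i$ be the total weight of the occurrences of $\xi_i$, so that $\sum_im_i=3$.
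For each unknown, create a vertex $u_i$ with an edge of weight $m_i$ from each of the two sources.
Write $m_ix_{i0}$ and $m_ix_{i1}$ for the numbers assigned to these edges.
For each equation, create a vertex $v_E$ and three paths from $v_E$ to $t$, with $h$, $2h$ and $3h$ edges of weight $1$.
Write $y_1,y_2,y_3$ for the products assigned to these paths, suppressing their dependence on $E$.

A \emph{link of type $T_\kappa$} is a path from $u_i$ to $v_E$ with $\ell+3\kappa h-1$ edges, the first of weight $p_E/m_i$ and the others of weight $1$.
The paths from the sources to $t$ through this link have lengths $\ell+(3\kappa+j)h$.
Together they contribute
$$
p_E\,\zeta\sum_{\nu,j}x_{i\nu}(T_\kappa)_{\nu j}y_j ,
$$
where $\zeta\in\F$, $|\zeta|\le1$, can be chosen independently for each link.

If $E$ is $\xi_{i_1}\xi_{i_2}\xi_{i_3}=\sigma$, put $y_4:=\sigma y_1$.
For $j=1,2,3$ and $i=i_j$, join $u_i$ to $v_E$ by two links, whose types give the two bilinear forms in
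$$
\Phi_{Ej}:=|x_{i0}y_j+x_{i1}y_{j+1}|+|x_{i0}y_{j+1}+x_{i1}y_j|\le4 .
$$
The path lengths are bounded, and the weight leaving each vertex is at most $3$.
Maximizing over the numbers $\zeta$ gives
$$
\val=\max_{x,y}\sum_Ep_E(\Phi_{E1}+\Phi_{E2}+\Phi_{E3}).
$$
This expression is convex in each variable, so we may take all variables unimodular.

Given signs $\xi_i$, choose $(x_{i0},x_{i1})=(1,\xi_i)$ and $(y_1,y_2,y_3)=(1,\xi_{i_1},\xi_{i_1}\xi_{i_2})$.
Each satisfied equation then has $\Phi_{E1}=\Phi_{E2}=\Phi_{E3}=4$.
In the first case of Lemma~\ref{lm:Ha}, we obtain $\val\ge11.88$.

Conversely, given unimodular variables, put $X_i:=x_{i1}\bar x_{i0}$ and $Y_j:=y_{j+1}\bar y_j$, so that $Y_1Y_2Y_3=\sigma$.
Let $\xi_i:=1$ if $\re X_i\ge0$, and $\xi_i:=-1$ otherwise.
The Cauchy--Schwarz inequality gives
$$
\Phi_{Ej}^2\le2\big(4+2\re(X_{i_j}Y_j)+2\re(X_{i_j}\bar Y_j)\big)=8+8\re X_{i_j}\re Y_j .
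$$
Suppose that $\Phi_{Ej}>3.5$ for $j=1,2,3$.
Then $\re X_{i_j}\re Y_j>1/2$, so $\re(\xi_{i_j}Y_j)>1/2$ and $|\arg(\xi_{i_j}Y_j)|<\pi/3$.
The product of the three numbers $\xi_{i_j}Y_j$ is $\sigma\xi_{i_1}\xi_{i_2}\xi_{i_3}$, and it cannot be $-1$.
Thus $E$ is satisfied.
Each violated equation therefore contributes at most $11.5p_E$.
In the second case of Lemma~\ref{lm:Ha}, we obtain $\val\le12-0.49/2=11.755$.
\end{proof}

\subsection{Rules for deriving sequences}\label{sec:rules}
Let $\cC(\cF)$ be the smallest set $\cC$ of sequences that contains $\cF$ and obeys the following rules.
\begin{description}
\item[{\rm(C1)}] If $c\in\cC$ and $w\in\F$, then $wc\in\cC$ and $Sc\in\cC$.
\item[{\rm(C2)}] If $c^1,\dots,c^m\in\cC$ and, for some $d\ge2$, the numbers $c^1_d,\dots,c^m_d$ are nonzero and have the same argument, then $S(c^1+\dots+c^m)\in\cC$.
\end{description}
\begin{lemma}\label{lm:rules}
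If some finite list of members of $\cC(\cF)$ is hard, then $\cF$ is hard.
\end{lemma}
\begin{proof}
By induction, we may assume that $(\cF,c')$ is hard, where $c'$ arises from $\cF$ in one step.
We turn a network over $(\cF,c')$ into one over $\cF$.

If $c'=wc$, multiply the weights leaving $s_{c'}$ by $|w|$, and merge $s_{c'}$ into $s_c$.
If $c'=Sc$, add an edge of weight $1$ from $s_c$ to $s_{c'}$.
By (\ref{eq:val}), neither operation changes the value.

Now let $c'=S(c^1+\dots+c^m)$ as in (C2).
Since scalar multiples have been dealt with, we may assume $\mu_j:=c^j_d>0$.
Multiply the weights leaving all sources by $\eps$.
Then add an edge of weight $1$ from each $s_{c^j}$ to $s_{c'}$, and a path of $d-1$ edges of weight $1$ from $s_{c'}$ to $t$.
Let $x_j$ be the numbers assigned to the former edges, and let $y$ be the product on the latter path.
The new value is the largest modulus of
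$$
y\sum_j\mu_jx_j+\eps\sum_{c\in\cF}F(c,s_c)+\eps\sum_jx_jF(Sc^j,s_{c'}),
$$
where $F$ refers to an assignment of the old network.
The numbers $F(Sc^j,s_{c'})$ are uniformly bounded, and their sum is $F(c',s_{c'})$.
The choice $x_j=y=1$ gives a lower bound, and Lemma~\ref{lm:pen} with (\ref{eq:val}) gives an upper bound.
Together they show that the new value is
\begin{equation}\label{eq:exp}
\sum_j\mu_j+\eps\val+\Od(\eps^2),
\end{equation}
uniformly over the instances.
A small fixed $\eps$ therefore preserves a gap.
Path lengths and outgoing weights stay bounded in all three constructions.
\end{proof}

Rule (C2) excludes $d=1$, because $s_{c'}$ would then have to be the terminal.
However, we can use this case once, when we pass from networks to matrices.
This is what detects a wrong sign of $a_1$.
Call a sequence $a^*$ \emph{admissible} if
$$
a^*=\sum_{k\in J}w_kS^ka,\qquad w_ka_k>0\quad(k\in J),
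$$
for a finite nonempty set $J$ of positive integers.
\begin{lemma}\label{lm:transfer}
If $(a)$ is hard, or if $(a,a^*)$ is hard for some admissible $a^*$, then $f$ is NP-hard at $\lam$ over $\F$.
\end{lemma}
\begin{proof}
The first hypothesis implies the second.
Fix $r\in(0,\varrho)$, take a network over $(a,a^*)$, and put $s:=s_a$.
For each $k\in J$, add a path $P_k$ from $s$ to $t$ with $k$ edges and weight $|w_k|$.
Enlarge $B$ so that it bounds path lengths and outgoing weights in this graph.
For $u\ne t$, let $l(u)$ be the largest number of edges on a path ending at $u$, and let $l(t):=B$.
Then $l(s)=0$, and $l$ increases strictly along edges.

Multiply the weights of the old edges leaving $s$ and $s_{a^*}$ by $\eps\in(0,1)$, and merge $s_{a^*}$ into $t$.
Let $R^0_{uv}$ be the total weight of the edges from $u$ to $v$.
Fix $\theta\in(0,1)$ with $\theta B\le r$, and put
$$
R_{uv}:=\theta^{l(v)-l(u)}R^0_{uv}.
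$$
Row $t$ of $R$ has sum at most $\eps\theta^{-B}B$, and every other row has sum at most $\theta B$.
Thus $\|R\|_\infty\le r$ for small $\eps$.
Since $R$ and $R^0$ are diagonally similar, $\rad_\F(R)_{st}=\theta^B\rad_\F(R^0)_{st}$.

The matrices $Q$ with $|Q|\le R^0$ are exactly those obtained from assignments by summing over parallel edges.
A walk from $s$ to $t$ consists of a first path to $t$, followed by any number of old paths from $s_{a^*}$ to $t$.
Writing $w_kx_k$ for the product on $P_k$, so that $|x_k|\le1$, we get
$$
f(\lam I+Q)_{st}=\sum_{k\in J}w_ka_kx_k+\eps F(a,s)+\eps\sum_{k\in J}x_kF(w_kS^ka,s_{a^*})+\Od(\eps^2).
$$
Here $F$ again refers to the old network.
The remainder is uniform.
Indeed, for some constant $C$ we have $|a_k|\le C^k$, and the walks with exactly $i$ factors $\eps$ have length at most $(i+1)B$ and total weight at most $C^{i+1}\eps^i$.
As in (\ref{eq:exp}), it follows that
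$$
\rad_\F(R^0)_{st}=\sum_{k\in J}w_ka_k+\eps\val+\Od(\eps^2).
$$
A small fixed $\eps$ leaves a constant gap for $\rad_\F(R)_{st}$.

Finally, replace the finitely many real constants in the weights by slightly smaller rationals.
This gives a rational matrix $R'$ with $(1-\delta)R\le R'\le R$, where $\delta>0$ is as small as we wish.
Comparing $Q$ with $(1-\delta)Q$ shows that the optimal radius decreases by at most $\sum_k|a_k|(1-(1-\delta)^k)r^k$.
For a small fixed $\delta$, the gap survives.
\end{proof}

\subsection{A plane of sequences suffices}\label{sec:plane}
Rule (C2) restricts the relative phases of the summands.
We show that it is enough to overcome this restriction in one plane.
\begin{lemma}\label{lm:plane}
Let $\K$ be $\R$ or $\F$, let $h\ge1$, and let $b$ be a nonrational sequence with terms in $\K$.
If $\cC(\cF)$ contains the $\K$-span of $b$ and $S^hb$, then $\cF$ is hard.
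\end{lemma}
\begin{proof}
Write $\cC:=\cC(\cF)$, and let $V_m$ be the $\K$-span of $b,S^hb,\dots,S^{mh}b$.
We claim that, for each $m\ge1$, there are a dense subset $U_m$ of $V_m$ and an integer $N\ge0$ with $S^NU_m\subseteq\cC$.
The case $m=1$ is the hypothesis.

Assume the claim for $m$.
The plane $W:=S^{mh}V_1$ lies in $\cC$, and $V_{m+1}=V_m+W$.
Choose $d_1,d_2\ge N+3$ satisfying (\ref{eq:coord}) for $c=S^{mh}b\in V_m$.
Let $U_{m+1}$ consist of all $u'$ such that $u'_{d_2}\ne0$ and $u'\in u+W$ for some $u\in U_m$ with $u_{d_1}\ne0$.
This set is dense, because evaluation at $d_1$ is nonzero on $V_m$, and evaluation at $d_2$ is nonzero on $W$.
For such $u$ and $u'$, choose $v\in W$ with
$$
v_{d_1}=u_{d_1},\qquad (u+v)_{d_2}=u'_{d_2}/2 .
$$
Rule (C2) at the index $d_1-N$, applied to $S^Nu$ and $S^Nv$, gives $S^{N+1}(u+v)\in\cC$.
The sequence $u'-u-v$ lies in $W$, and its term at $d_2$ is also $u'_{d_2}/2$.
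Rule (C2) at the index $d_2-N-1$ now gives $S^{N+2}u'\in\cC$.
This proves the claim.

Take $L$ from Lemma~\ref{lm:pair}, and $N$ from the claim for $m=L-1$.
The restriction of $b$ to some residue class modulo $h$ is nonrational.
By Lemma~\ref{lm:K}, there is $\ell\ge N$ such that the matrix $(b_{\ell+(i+j)h})$, $1\le i\le L$, $0\le j<L$, is nonsingular.
Hence there are $u^0,u^1\in V_{L-1}$ with $u^\nu_{\ell+ih}=\pi^\nu_i$ for $i=1,\dots,L$.
By Lemma~\ref{lm:pair}, $(S^Nu^0,S^Nu^1)$ is hard.
It stays hard when $u^0$ and $u^1$ are replaced by sufficiently close members of $U_{L-1}$.
The resulting pair lies in $\cC$, so Lemma~\ref{lm:rules} applies.
\end{proof}

\subsection{From a sign defect to a plane}\label{sec:sign}
For a real sequence $c$ and $\iota\in\{1,2\}$, define
$$
\Delta_\iota(c):=\{(j-i,\sgn(c_ic_j)) : \iota\le i<j,\ c_ic_j\ne0\}.
$$
This is a subset of the group $\Z\times\{\pm1\}$.
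A subset has a \emph{clash} if it contains both $(h,1)$ and $(h,-1)$ for some $h$.
It is \emph{inconsistent} if the subgroup it generates contains $(0,-1)$.
A clash implies inconsistency, but the converse can fail when $c$ has many zeros.
The next two lemmas produce a clash by running Euclid's algorithm on autocorrelations of $c$.
\begin{lemma}\label{lm:auto}
Let $c$ be real and nonrational, and suppose that $\Delta_\iota(c)$ has no clash.
Let $E\subseteq\Delta_\iota(c)$ be finite and nonempty.
Choose a pair $i<j$ realizing each element of $E$, let $J$ be the set of the chosen indices, and put
$$
c':=\sum_{k\in J}\sgn(c_k)S^{k-\iota+1}c .
$$
Then $E\subseteq\Delta_2(c')$, and each element of $E$ is realized in $c'$ by arbitrarily large indices.
If $\iota=2$, then moreover $c'\in\cC(c)$, and $(h-h',\chi\chi')\in\Delta_2(c')$ whenever $(h,\chi),(h',\chi')\in E$ and $h>h'$.
\end{lemma}
\begin{proof}
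For $h\ge1$, we have $c'_{h+\iota-1}=\sum_{k\in J}\sgn(c_k)c_{k+h}$.
As there is no clash, all nonzero terms in this sum have the same sign.
Hence
\begin{equation}\label{eq:auto}
\sgn c'_{m-k+\iota-1}=\sgn(c_kc_m)\qquad\mbox{if } k\in J,\ m>k,\ c_m\ne0 .
\end{equation}
Take an arbitrarily large $m$ with $c_m\ne0$.
For $i<j$ in $J$, the terms of $c'$ at $m-j+\iota-1$ and $m-i+\iota-1$ then realize $(j-i,\sgn(c_ic_j))$.
This proves the first assertion.

Let $\iota=2$.
The second term of $\sgn(c_k)S^{k-2}c$ is $|c_k|>0$, so (C2) gives $c'\in\cC(c)$.
By (\ref{eq:auto}), $\sgn c'_{h+1}=\chi$ and $\sgn c'_{h'+1}=\chi'$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lm:euclid}
If $b$ is real and nonrational and $\Delta_2(b)$ is inconsistent, then $(b)$ is hard.
\end{lemma}
\begin{proof}
Consider all pairs $(c,E)$ in which $c\in\cC(b)$ is real and nonrational, and $E\subseteq\Delta_2(c)$ is finite and inconsistent.
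Choose a pair for which the sum of the first coordinates in $E$ is smallest.

Suppose that $\Delta_2(c)$ has no clash.
A single element with positive first coordinate cannot generate $(0,-1)$.
Hence $E$ contains elements $(h,\chi)$ and $(h',\chi')$ with $h>h'$.
Replacing the former by $(h-h',\chi\chi')$ preserves the generated subgroup and decreases the sum.
By Lemma~\ref{lm:auto}, the new set lies in $\Delta_2(c')$, where $c'\in\cC(b)$ is real and nonrational.
This contradicts minimality.

Thus $c_ic_{i+h}>0>c_jc_{j+h}$ for some $h\ge1$ and $i,j\ge2$.
For any nonzero reals $w,w'$, the sequences $wc$ and $w'S^hc$ have the same sign at $i$ or at $j$.
By (C1) and (C2), $\cC(b)$ contains the real span of $Sc$ and $S^{h+1}c$.
Lemma~\ref{lm:plane} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}\label{sec:end}
We verify the hypothesis of Lemma~\ref{lm:transfer} in three cases.

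\emph{Case 1: $\Delta_1(a)$ has a clash.}
Then $a_ia_{i+h}a_ja_{j+h}<0$ for some $h\ge1$ and $i<j$.
If $i\ge2$, Lemma~\ref{lm:euclid} shows that $(a)$ is hard.
So let $i=1$.
Let $V$ be the real span of $a$ and $S^ha$, and put
$$
U^\pm:=\{wa+w'S^ha : w,w'\in\R,\ \pm ww'a_1a_{1+h}>0\}.
$$
For $u\in U^+$, one of $\pm Su$ is admissible.
For $u\in U^-$, rule (C2) at the index $j$ gives $Su\in\cC(a)$.

Choose $d_1,d_2\ge3$ satisfying (\ref{eq:coord}) for $c=a$, and put $\varphi(v):=v_{d_1}v_{d_2}$.
This quadratic form takes both signs on the dense subset $U^+\cup U^-$ of $V$.
It does not vanish identically on either of the open sets $U^\pm$.
Hence there are $u^\pm\in U^\pm$ with $\varphi(u^+)\varphi(u^-)<0$.
These two sequences are linearly independent.
After changing the sign of $u^+$ if necessary, $a^*:=Su^+$ is admissible.

For any nonzero reals $w,w'$, the sequences $wSu^+$ and $w'Su^-$ have the same sign at $d_1-1$ or at $d_2-1$.
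Therefore $S^2V\subseteq\cC(a,a^*)$, and $(a,a^*)$ is hard by Lemma~\ref{lm:plane}.

\emph{Case 2: $\Delta_1(a)$ is inconsistent and has no clash.}
Apply Lemma~\ref{lm:auto} with $\iota=1$ to a finite inconsistent subset.
The resulting sequence $a^*$ is admissible and nonrational, and $\Delta_2(a^*)$ is inconsistent.
By Lemma~\ref{lm:euclid}, $(a^*)$ is hard, and so is $(a,a^*)$.

\emph{Case 3: $\Delta_1(a)$ is not inconsistent.}
The subgroup it generates projects injectively into $\Z$, so it has a single generator $(g,\chi)$ with $g\ge1$.
If $\beta^g=\chi$, then $\sgn(a_ia_j)=\beta^{j-i}$ whenever $a_ia_j\ne0$.
Thus $\sgn(a_k)\beta^{-k}$ is constant on the support of $a$, and (\ref{eq:al}) holds.
Since $a$ is not aligned over $\F$, the equation $\beta^g=\chi$ has no solution in $\F$.
It follows that $\F=\R$, $g$ is even and $\chi=-1$.
In particular, the support of $a$ lies in one parity class, and $\Delta_1(a)$ contains some $(h,-1)$.

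Apply Lemma~\ref{lm:auto} with $\iota=1$ and $E=\{(h,-1)\}$.
The resulting admissible sequence $a^*$ vanishes at odd indices, and takes both signs at arbitrarily large even indices.
The nonrational sequence $c:=Sa^*+S^2a^*$ satisfies $c_{k-2}=c_{k-1}=a^*_k$ for even $k\ge4$.
Hence $\Delta_2(c)$ contains $(1,1)$ and $(h,-1)$, and $(c)$ is hard by Lemma~\ref{lm:euclid}.

Given a network over $(c)$, join a new source $s_{a^*}$ to $s_c$ by two paths, with one and two edges of weight $1$.
The resulting network over $(a^*)$ has value
$$
\max_q\big(|F(Sa^*,s_c)|+|F(S^2a^*,s_c)|\big).
$$
Both numbers $F(\cdot,s_c)$ are real.
Replacing $q$ by $-q$ changes the sign of the first and preserves the second.
The maximum therefore equals $\max_q|F(c,s_c)|$, which is the old value.
Hence $(a^*)$ is hard, and so is $(a,a^*)$. \quad\endproof

\section{The matrix gamma function}\label{sec:G}
We now locate the two alternatives for $f=\Gamma$, which is not rational.
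Here $\varrho$ is the distance from $\lam$ to the nearest pole.
We use standard facts about $\psi:=\Gamma'/\Gamma$ from \cite[Chapter~5]{N}.

\subsection{Real eigenvalues}
Put $I_0:=(0,\infty)$ and $I_m:=(-m,\frac12-m)$ for $m\ge1$.
On $I_m$, the function $\psi$ increases strictly from $-\infty$.
For $m\ge1$, the reflection formula gives $\psi(\frac12-m)=\psi(\frac12+m)\ge\psi(\frac32)>0$.
Hence $\psi$ has exactly one zero $x_m$ in $I_m$ for each $m\ge0$.
The first three are $x_0=1.46163\ldots$, $x_1=-0.50408\ldots$ and $x_2=-1.57349\ldots$.
\begin{theorem}\label{th:gamma}
Let $f=\Gamma$, and let $\F$ be $\R$ or $\C$.
\begin{description}
\item[{\rm(a)}] If $-m<\lam\le x_m$ for some $m\ge0$, then Theorem~{\rm\ref{th:easy}} applies with $\beta=-1$.
\item[{\rm(b)}] If $\frac12-m\le\lam<1-m$ for some $m\ge1$, then Theorem~{\rm\ref{th:easy}} applies with $\beta=1$.
\item[{\rm(c)}] If $\lam>x_0$, or $x_m<\lam<\frac12-m$ for some $m\ge1$, then $\Gamma$ is NP-hard at $\lam$ over $\F$.
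\end{description}
\end{theorem}
\begin{proof}
Let $\lam\in I_m$.
We have
$$
\frac{\Gamma(\lam-z)}{\Gamma(\lam)}=\exp\Big(-\psi(\lam)z+\sum_{k\ge2}\frac{\zeta_k}{k}z^k\Big),\qquad \zeta_k:=\sum_{j\ge0}\frac1{(\lam+j)^k}.
$$
All $\zeta_k$ are positive.
This is clear if $m=0$ or $k$ is even.
Otherwise put $\delta:=\lam+m<\frac12$.
The negative terms are $-(1-\delta+i)^{-k}$ for $0\le i<m$, and each is outweighed by the term $(\delta+i)^{-k}$.
If $\lam\le x_m$, then $-\psi(\lam)\ge0$, so all coefficients $(-1)^ka_k/\Gamma(\lam)$ are nonnegative.
This proves (a).

If $\lam>x_m$, then $(-1)^ka_k/\Gamma(\lam)$ is negative for $k=1$.
The unique nearest pole is $-m$, and its residue $(-1)^m/m!$ has the sign of $\Gamma(\lam)$.
Since $(-1)^ka_k\sim(-1)^m(\lam+m)^{-k-1}/m!$, the same expression is positive for all large $k$.
The large indices force $\beta=-1$ and $\alpha=\sgn\Gamma(\lam)$ in (\ref{eq:al}), which then fails at $k=1$.
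Theorem~\ref{th:hard} gives (c).

For (b), we use the identity
\begin{equation}\label{eq:half}
(-1)^m\Gamma(\tfrac12-m+z)=\frac{\Gamma(\frac32+z)}{\frac14-z^2}\prod_{j=2}^m\frac1{j-\frac12-z}.
\end{equation}
It suffices to show that the first factor on the right has nonnegative Taylor coefficients.
Then so does (\ref{eq:half}), and this property survives re-expansion about any $z\in[0,\frac12)$.
Write $\Gamma(\frac32+z)=\sum_j\gamma_jz^j$.
The coefficient of $z^k$ in that factor is
\begin{equation}\label{eq:partial}
2^{k+2}\sum_{0\le j\le k,\ j\equiv k\ ({\rm mod}\ 2)}2^{-j}\gamma_j .
\end{equation}
With $\phi(u):=\exp(3u/2-e^u)$, we have $j!\gamma_j=\int_{-\infty}^\infty u^j\phi(u)du$.
This is positive for even $j$.
For odd $j$, it equals $\int_0^\infty u^j(\phi(u)-\phi(-u))du$.
The difference $\phi(u)-\phi(-u)$ has the sign of $3u-2\sinh u$, so it is positive on an interval $(0,u_0)$ and negative on $(u_0,\infty)$.
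Hence, for odd $j$,
$$
\frac{(j+2)!\gamma_{j+2}}{u_0^{j+2}}-\frac{j!\gamma_j}{u_0^j}
=\int_0^\infty\frac{u^j}{u_0^j}\Big(\frac{u^2}{u_0^2}-1\Big)(\phi(u)-\phi(-u))du<0 .
$$
So once an odd-indexed $\gamma_j$ is negative, all later ones are negative.
Moreover,
$$
\sum_{j\ {\rm odd}}2^{-j}\gamma_j=\tfrac12(\Gamma(2)-\Gamma(1))=0 .
$$
The partial sums of this series thus rise from $0$ and then fall to $0$.
Therefore (\ref{eq:partial}) is nonnegative.
\end{proof}
\begin{remark}
The argument reductions in {\rm\cite{M}} shift $\lam$ by an integer.
Such a shift can move any $\lam>x_0$ into $(x_0-1,x_0]$, where the optimal radius is explicit.
By part {\rm(c)}, no polynomial-time procedure for undoing the shift can always preserve optimality, unless ${\rm P}={\rm NP}$.
\end{remark}

\subsection{Complex eigenvalues}
Lemmas~\ref{lm:pair} to \ref{lm:plane} do not require real coefficients.
They yield the following sufficient condition for a general $f$.
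\begin{theorem}\label{th:complex}
Let $f$ be nonrational, and let $h\ge1$.
Let $J$ be a finite set of indices $d\ge3$ with $a_da_{d+h}\ne0$.
Suppose that the quotients $\eta_d:=a_d/a_{d+h}$, $d\in J$, lie in no closed half-plane bounded by a line through $0$.
Then $f$ is NP-hard at $\lam$ over $\C$.
\end{theorem}
\begin{proof}
Let $V$ be the complex span of $a$ and $S^ha$.
By Lemmas~\ref{lm:transfer} and \ref{lm:plane}, it suffices to prove $S^2V\subseteq\cC(a)$.
For $v=wa+w'S^ha\ne0$, put $\zeta(v):=w'/w\in\C\cup\{\infty\}$.
Let $K$ be the union of the rays through the $\eta_d$, including $0$ and $\infty$.
If $\zeta(v)\in K$, then $Sv\in\cC(a)$ by (C1) or (C2).

Otherwise $\zeta(v)$ lies in one of the open sectors cut out by $K$, and this sector has angle less than $\pi$.
By hypothesis, some $-\eta_d$ lies outside its closure.
The sequence $v^0:=a-\eta_dS^ha$ spans the kernel of evaluation at $d$ on $V$.
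Since $v$ is not a multiple of $v^0$, we have $v_d\ne0$.
As $\tau\to\pm\infty$, the point $\zeta(v+\tau v^0)$ tends to $-\eta_d$.
By continuity, it lies in $K$ for some $\tau=\tau_-<0$ and some $\tau=\tau_+>0$.
The two sequences $S(v+\tau_\pm v^0)$ lie in $\cC(a)$, and both have the term $v_d$ at the index $d-1\ge2$.
The sequence $Sv$ is a convex combination of them with positive coefficients, so (C1) and (C2) give $S^2v\in\cC(a)$.
\end{proof}
\begin{corollary}\label{cr:complex}
There is a constant $C$ such that $\Gamma$ is NP-hard over $\C$ at every $\lam$ with $\re\lam\ge0$ and $|\lam|\ge C$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:gamma} and conjugation, we may assume $\vartheta:=\arg\lam\in(0,\pi/2]$.
Put $g_d:=\Gamma^{(d+1)}/\Gamma^{(d)}$ for $d=3,4,5$.
As $z\to\infty$ in $|\arg z|\le3\pi/4$, we have $\psi(z)=\log z+o(1)$, and each derivative of $\psi$ tends to $0$.
Hence $g_d(z)=(1+o(1))\log z$ there.
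Cauchy's estimate for $\log(g_d(z)/\log z)$ on discs of radius $|z|/2$ gives $zg_d'(z)/g_d(z)\to0$ in $\re z\ge0$.
For large $|\lam|$ we have $g_d(|\lam|)>0$, and integration along the arc from $|\lam|$ to $\lam$ gives $|\arg g_d(\lam)|\le\vartheta/4$.
The required size of $|\lam|$ does not depend on $\vartheta$.

Fix such a $\lam$.
Its unique nearest pole is $0$, so $a_k/a_{k+1}\to-\lam$.
As $h\to\infty$, we therefore have
$$
\frac{\eta_{d+1}}{\eta_d}\to-\frac{\lam g_d(\lam)}{d+1},
$$
and the argument of the limit lies in $(-\pi,-\pi/3)$.
For large $h$, the points $\eta_3,\dots,\eta_6$ are thus reached by three clockwise turns, each by an angle in $(\pi/3,\pi)$.
The total angle exceeds $\pi$, and no single turn can jump over an open half-plane.
Hence the four points satisfy the hypothesis of Theorem~\ref{th:complex}.
\end{proof}

\section{Examples}\label{sec:X}
The following examples are worked out analytically, with $M=0$.

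\subsection*{Example 1}
For $\Gamma$ at $\lam=1$, Theorem~\ref{th:gamma} gives
$$
\rad_\F(R)=\Gamma(I-R)-I=(0.577\ldots)R+\Od(\|R\|_\infty^2).
$$
The bound of \cite[Section~4.3]{M} assigns to every entry a radius asymptotic to $(1.043\ldots)\min(\|R\|_1,\|R\|_\infty)$.
At $\lam=x_0$, that bound is still of first order in $R$, whereas the optimal radius is of second order.

\subsection*{Example 2}
The exponential is aligned at every real $\lam$, so (\ref{eq:closed}) applies, in contrast with the hardness for general midpoints \cite{GN}.
For $z^p$ with real noninteger $p$ and $\lam>0$, the quotient $a_{k+1}/a_k$ has the sign of $p-k$.
Thus the closed form holds for $p<1$, and the problem is NP-hard for $p>1$.
For the sine at a real $\lam\notin\frac\pi2\Z$, we have $a_1a_3/a_2^2<0$, so the problem is NP-hard over both fields.
At $\lam\in\frac\pi2\Z$, condition (\ref{eq:al}) holds only with $\beta^2=-1$.
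The sine then has a closed form for complex intervals, but is NP-hard for real ones.

\subsection*{Example 3}
Nonrationality cannot simply be dropped from Theorem~\ref{th:hard}, unless ${\rm P}={\rm NP}$.
Let $f(z)=z+z^2-z^3$ and $\lam=0$, so that $a$ is not aligned.
Let $X$ be the leading $2\times2$ block of $Q$, and let $k,l$ run over the indices larger than $2$.
For fixed $X$, the largest value of $|f(Q)_{12}|$ is
\begin{align*}
&|f(X)_{12}|+|1-X_{11}-X_{22}|\sum_kR_{1k}R_{k2}\\
&\qquad+|X_{12}|\sum_k(R_{1k}R_{k1}+R_{2k}R_{k2})+\sum_{k,l}R_{1k}R_{kl}R_{l2}.
\end{align*}
Indeed, take $Q_{1k}=R_{1k}$, and choose the phases of $Q_{k2}$, $Q_{k1}$, $Q_{2k}$ and $Q_{kl}$, in this order, so that all terms have the same argument.
Only four variables remain.
For $\|R\|_\infty\le r$, a grid search gives $\rad_\F(R)_{12}$ to any fixed absolute accuracy in polynomial time.

\section{Concluding remarks}\label{sec:C}
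For a nonrational function with real Taylor coefficients, the signs of those coefficients decide whether the optimal radius on a diagonal block has the closed form (\ref{eq:closed}) or is NP-hard to approximate.
For $\Gamma$ on the positive axis, the change takes place exactly at the minimum.

We have not estimated the inapproximability factor.
Our reductions make it very close to one, so they do not exclude enclosures that are tight enough in practice.
Two classifications also remain open.
The first concerns rational functions, where Example~3 shows that further tractable cases occur.
The second concerns complex coefficients.
For instance, $\Gamma$ is never aligned at a nonreal $\lam$, since (\ref{eq:al}) would make its set of poles symmetric about a line through $\lam$.
We do not know whether all such $\lam$ are hard.

\begin{thebibliography}{11}
\bibitem{CS}
{\sc J.R. Cardoso and A. Sadeghi},
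{\em Computation of matrix gamma function},
BIT, 59 (2019), pp. 343--370.
\bibitem{GN}
{\sc A. Goldsztejn and A. Neumaier},
{\em On the exponentiation of interval matrices},
Reliab. Comput., 20 (2014), pp. 53--72.
\bibitem{HH}
{\sc D. Hartman and M. Hlad\'{\i}k},
{\em Complexity of computing interval matrix powers for special classes of matrices},
Appl. Math., 65 (2020), pp. 645--663.
\bibitem{HHR}
{\sc D. Hartman, M. Hlad\'{\i}k, and D. \v{R}\'{\i}ha},
{\em Computing the spectral decomposition of interval matrices and a study on interval matrix powers},
arXiv:1912.05275, 2019.
\bibitem{Ha}
{\sc J. H{\aa}stad},
{\em Some optimal inapproximability results},
J. ACM, 48 (2001), pp. 798--859.
\bibitem{Hl}
{\sc M. Hlad\'{\i}k},
{\em An overview of polynomially computable characteristics of special interval matrices},
arXiv:1711.08732, 2017.
\bibitem{K}
{\sc N. Koblitz},
{\em $p$-adic Numbers, $p$-adic Analysis, and Zeta-Functions}, 2nd ed.,
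Springer, New York, 1984.
\bibitem{KKMN}
{\sc O. Kosheleva, V. Kreinovich, G. Mayer, and H.T. Nguyen},
{\em Computing the cube of an interval matrix is NP-hard},
in Proceedings of the 2005 ACM Symposium on Applied Computing, 2005, pp. 1449--1453.
\bibitem{M}
{\sc S. Miyajima},
{\em Verified computation of matrix gamma function},
arXiv:2001.06623, 2020.
\bibitem{N}
{\sc F.W.J. Olver, D.W. Lozier, R.F. Boisvert, and C.W. Clark}, eds.,
{\em NIST Handbook of Mathematical Functions},
Cambridge University Press, Cambridge, 2010.
\bibitem{R}
{\sc J. Rohn},
{\em Explicit inverse of an interval matrix with unit midpoint},
Electron. J. Linear Algebra, 22 (2011), pp. 138--150.
\end{thebibliography}
\end{document}
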